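# WHAT REJECTED BRANCHES ARE WORTH: A SQUARE-ROOT LAW FOR SPECULATIVE DECODING OF NEARLY MARKOV, MIXING TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free speculative decoders recycle the predictions computed during verification, including those on rejected branches. We ask how many verification rounds these rejected records can save. We study targets whose predictions lie within total variation $\varepsilon$ of a Markov chain on $N$ contexts of $L$ tokens, with mixing time $\tau$. We propose **RELAY**, a lossless sampler that spends rejected branches on continuations that the output is likely to join later. With $B$ nodes per round, it generates $T$ tokens in $O(LT/B)+\widetilde O(\tau\kappa+\sqrt{LN\tau\kappa/B})$ expected rounds, where $\kappa=1+\varepsilon T$. For $L=1$, a large vocabulary, $\tau\gtrsim\log N$ and $N\ge B\tau\kappa$, we prove a lower bound for all lossless decoders, which shows that the optimal worst-case number of rounds is

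$$\widetilde\Theta\Big(\min\Big\{T,\ \frac TB+\sqrt{\frac{N\tau(1+\varepsilon T)}{B}}\Big\}\Big).$$

On rapidly mixing Markov targets, a speedup linear in $B$ is therefore possible while almost all contexts remain unseen, whereas drafting from committed history alone may give only a constant speedup. The results are theoretical and count only target calls.

## 1 INTRODUCTION

Speculative decoding verifies many candidate tokens in one pass of the target model (Leviathan et al., 2023; Chen et al., 2023). Most nodes of a draft tree are rejected, but each still yields a next-token prediction. Token Recycling (Luo et al., 2025) stores these predictions for later drafts, and RECAP (Anonymous, 2026) also estimates how well they transfer to a new prefix. In the traces reported for RECAP, 45.6% of the accepted draft tokens were present only in records of rejected nodes. Its analysis, however, covers a single round and assigns no value to the records that the round leaves behind.

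Accordingly, we ask: *if rejected branches are chosen for the records they produce, how many rounds can they save?* Suppose that predictions depend mostly on a short context with $N$ possible values. One might expect recycling to help only once the memory covers a sizable share of the contexts, which takes on the order of $N/B$ rounds. We show that about the square root of this number suffices when the target mixes rapidly. The reason is that a look-ahead branch that meets the future output can be made to follow it, so that the memory comes to hold the particular contexts that the output will need.

Two obstacles arise. First, an exact sampler must use fresh randomness whenever it revisits a context, which can take it off the explored branches. Second, a record written under one prefix can fail under another. **RELAY** handles both by attaching stacks of random choices to contexts and letting the look-ahead branches and the output read the same stacks. Our contributions are as follows.

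❶ ***A Lossless Decoder.*** We bound the rounds of RELAY on every nearly Markov, mixing target, with no reversibility assumption and no knowledge of the stationary distribution (Theorem 3.1).

❷ ***A Matching Lower Bound.*** For one-token contexts, a large vocabulary, $\tau\gtrsim\log N$ and $N\ge B\tau\kappa$, we determine the optimal dependence on $T,B,N,\tau$ and $\varepsilon$ up to logarithms (Theorem 3.2).

❸ ***The Value of Rejected Records.*** We exhibit targets on which ignoring these records costs a factor $\Omega(B)$, the largest order possible (Proposition 3.1). We also give a greedy counterpart for random prediction tables (Proposition 3.2).

## 2 RELATED WORK

**Recycling and Its Limits.** Lookahead decoding (Fu et al., 2024) already spends nodes on generating future candidates. Lee et al. (2026) show that exact reuse of a record at another prefix cannot be guaranteed for unrestricted targets. Pankratov & Alistarh (2025) and Pan (2026) obtain accepted lengths of order $\log B$, with converses for deterministic trees or token-by-token verifiers when every prefix draws a fresh distribution. Our targets share predictions across prefixes, and our lower bound covers every lossless decoder. The autospeculation of Anari et al. (2025) uses any-order queries, which a left-to-right target does not provide.

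**Parallel Simulation of Markov Chains.** The closest algorithm is ParSplice (Perez et al., 2016), in which one trajectory consumes independently generated segments filed by starting state. Its efficiency depends on forecasting which states will be visited. Neal (2017) parallelizes simulation given a coupling that coalesces quickly. The stitching algorithms of Łącki et al. (2020) and Kapralov et al. (2021) need few rounds but generate walks from every state. To our knowledge, no earlier result gives linear speedup for all rapidly mixing chains while querying $o(N)$ states.

**Borrowed Tools.** Merging chains, distinguished points and layered tables come from cryptanalysis (Hellman, 1980; van Oorschot & Wiener, 1999; Oechslin, 2003), and Larsen & Simkin study shortcuts for iterated functions given advice. Proposition 3.2 adapts the merging idea directly. Our sampling results use the stack representation of Diaconis & Fulton (1991), the cycle popping of Wilson (1996), and a birthday construction of random trees due to Camarri & Pitman (2000).

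## 3 THE PROPOSED RELAY

**Problem Formulation.** Let $V$ be a finite vocabulary and $x^0$ a prompt of at least $L$ tokens. A *node* is a string $x$ beginning with $x^0$, and its *context* $c(x)$ consists of its last $L$ tokens. In each round, the decoder submits at most $B\ge L$ nodes and receives the *record* $p(\cdot\mid x)$ of each. The set of nodes submitted so far must be prefix-closed. A token can be appended to the committed text only after that text has been submitted.

A decoder is *lossless* if, for every target $p$, it almost surely commits $T$ tokens and these have the law prescribed by $p$. We denote its number of rounds by $R$. The mean number of tokens per round is $T/R$, and always $R\ge T/B$.

**Definition 3.1** *For a positive integer $\tau$, a target belongs to $\mathcal M(N,\tau,\varepsilon)$ if there are a set $S\ni c(x^0)$ of at most $N$ contexts and reference distributions $p_*(\cdot\mid y)$, $y\in S$, such that:*

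1. *Whenever $c(x)\in S$, the distributions $p(\cdot\mid x)$ and $p_*(\cdot\mid c(x))$ are within total variation $\varepsilon$, and both keep the context in $S$.*
2. *In the chain that $p_*$ defines on $S$, the $\tau$-step distributions from any two states are within total variation $1/2$.*

The decoder knows $N,\tau,\varepsilon$ and $T$, but neither $S$ nor $p_*$. We write $\kappa=1+\varepsilon T$, and a tilde hides powers of $\log(2NBT)$.

### 3.1 Framework Overview

RELAY drafts from the chain $P$ whose next-token distribution at context $y$ is $p(\cdot\mid x^0y)$. One round fetches $W=\lfloor B/L\rfloor$ rows of $P$, and all fetched rows are stored. Look-ahead walkers, called *scouts*, first explore $P$ in parallel. A single *drafter* then reads the same random choices and finds most of the rows it needs in memory. For a large absolute constant $C_0$, the parameters are

$$\Lambda=\lceil C_0\log_2(2NBT)\rceil,\quad b=5\tau\Lambda,\quad m=512\Lambda^2,\quad K=\lceil12\varepsilon T\rceil+\Lambda,$$

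$$N'=\frac{6N}{\tau}+\Lambda+1,\quad q=\frac1{32}\min\Big\{1,\sqrt{\frac{KW}{N'}}\Big\},\quad v=\Big\lceil\frac{6qT}{bm}\Big\rceil+2KW. \tag{1}$$

### 3.2 Anchored Blocks

To make walkers meet more often, we end their steps on a small set of contexts. Every context receives an independent uniform label in $[0,1]$ and is an *anchor* if its label is at most $1/\tau$. A *block* from $y$ is a $P$-walk that takes $b$ steps and then enters a second stage. This stage ends as soon as one of the following holds:

- (a) The current context is an anchor.
- (b) The stage has visited $b$ distinct contexts.
- (c) The stage has visited every context reachable from the current one, and the current one has the least label among them.

A block is almost surely finite, contains at least $b$ tokens, and needs at most $2b$ rows. Condition (c) can be checked from those rows.

### 3.3 Layered Stacks

There are $m$ layers, numbered from $0$, and layer $i$ has $2^{\,i\bmod\Lambda}$ colors. A *site* consists of a layer, a color and a context. Each site holds an infinite stack of independent *cards*, sampled lazily. A card contains the random numbers for one block from the site's context and, independently, is an *exit card* with probability $q$.

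A walker pops the top card at its site and moves to the endpoint of the block. An ordinary card preserves its layer and color. An exit card sends it to the next layer, with a uniform color written on the card. Exit cards of layer $m-1$ are called *final* and lead back to layer $0$. A *lap* runs from layer $0$ through the next final card, and uses $m/q$ cards in expectation.

### 3.4 Overall Pipeline

**Scouting.** Each of $2v$ scouts runs a block from $c(x^0)$ with private randomness, and then one lap through the shared stacks. When all have finished, each runs a second lap on the remaining cards. In each scheduling step, $W$ unfinished scouts, or all of them if fewer remain, complete one block each. This takes at most $2b$ rounds. No tokens are committed during scouting.

**Drafting.** All cards are put back in their original order. The drafter starts a *run*, consisting of a private block from the current context followed by consecutive laps. It produces tokens on demand and spends one round on each missing row.

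**Verification.** Each verification round checks the next $W$ drafted tokens by standard speculative sampling, without a bonus token. If all are accepted, the run continues. After a rejection, the corrected token is committed and a new run starts. Cards that the drafter has popped remain popped.

If $\varepsilon\tau>1/8$, RELAY instead decodes autoregressively.

### 3.5 Theoretical Analysis

In this section, we bound the number of rounds from both sides. Appendix A contains the proofs.

**Theorem 3.1** *RELAY is lossless for every target. For every target in $\mathcal M(N,\tau,\varepsilon)$,*

$$\mathbb ER=O\Big(\frac{LT}{B}+\Big(\tau\kappa+\sqrt{\frac{LN\tau\kappa}{B}}\Big)\log^4(2NBT)\Big). \tag{2}$$

A decoder might try to do better by steering its output toward contexts that it has already explored. Losslessness limits such steering.

**Theorem 3.2** *There are absolute constants $c,C>0$ with the following property. Let $L=1$, $|V|\ge N^3$, $\tau\ge C\log(2N)$ and $N\ge B\tau\kappa$. With a one-token prompt, every lossless decoder satisfies*

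$$\sup_{p\in\mathcal M(N,\tau,\varepsilon)}\mathbb ER\ \ge\ c\min\Big\{T,\ \frac TB+\frac1{\log N}\sqrt{\frac{N\tau\kappa}{B}}\Big\}. \tag{3}$$

**Remark 3.1** *Under these conditions, $\tau\kappa\le\sqrt{N\tau\kappa/B}$, so the better of RELAY and autoregressive decoding is optimal up to logarithms. To that precision, a worst-case speedup first appears at $T\approx\sqrt{N\tau/B}+\varepsilon N\tau/B$. The second term is the price of prefix-dependent records.*

We say that a decoder *uses only committed history* if every token of a submitted node occurs in the prompt or has positive probability in an earlier-round record of a prefix of the output. RELAY obeys the same rule, except that it also draws on rejected records.

**Proposition 3.1** *Let $L=1$, $|V|\ge N$, $\tau\ge\log_2N$ and $T\le N/8$. There are a prompt and a target in $\mathcal M(N,\tau,0)$ on which every lossless decoder that uses only committed history has $\mathbb ER\ge(T-\log_2N)/2$.*

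**Remark 3.2** *On the same target, RELAY needs $O(T/B)$ rounds if $N\ge B\tau$ and $T\ge\sqrt{NB\tau}\log^4(2NBT)$, which gives a gap of order $B$. As a concrete comparison, take $\tau=\lceil\log_2N\rceil$, $B=N^{1/3}$ and $T=N^{2/3}$. RELAY uses $\widetilde O(N^{1/3})$ rounds, whereas committed history and tabulating all contexts both require $\Omega(N^{2/3})$.*

The preceding results concern sampling. Greedy decoding admits a similar bound when the stored predictions form a random table.

**Proposition 3.2** *Let $L=1$ and $|V|=N\ge2$, and suppose that $f(y)=\arg\max_ap(a\mid x^0y)$ is a uniformly random map. For every integer $k\ge1$, there is a decoder that always returns the greedy output and has the following guarantee with probability at least $1-1/N$. If that output departs from $f$ at fewer than $k$ positions, then $R=O(T/B+k+\sqrt{Nk\log N/B})$.*

## 4 CONCLUSION

For nearly Markov, mixing targets, rejected records can accelerate decoding long before they cover the context space. We have determined their optimal worst-case effect, up to logarithms, for one-token contexts in the regime of Theorem 3.2. The optimal dependence on $L$ remains open, as does the benefit of scouting for practical language models.

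## REFERENCES

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. When to trust the past: Reliability-calibrated draft-tree orchestration for speculative decoding. Submitted to ICLR 2027, 2026.

M. Camarri and J. Pitman. Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electronic Journal of Probability*, 2000.

C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 1991.

Y. Fu, P. Bailis, I. Stoica, and H. Zhang. Break the sequential dependency of LLM inference using lookahead decoding. *ICML*, 2024.

M. Hellman. A cryptanalytic time-memory trade-off. *IEEE Transactions on Information Theory*, 1980.

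M. Kapralov, S. Lattanzi, N. Nouri, and J. Tardos. Efficient and local parallel random walks. arXiv:2112.00655, 2021.

J. Łącki, S. Mitrović, K. Onak, and P. Sankowski. Walking randomly, massively, and efficiently. *STOC*, 2020.

K. G. Larsen and M. Simkin. Time/space tradeoffs for generic attacks on delay functions. Manuscript.

J. Lee et al. Understanding target probability reuse in speculative decoding. arXiv:2610.29210, 2026.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

X. Luo et al. Turning trash into treasure: Accelerating inference of large language models with token recycling. *ACL*, 2025.

R. Neal. Circularly-coupled Markov chain sampling. arXiv:1711.04399, 2017.

P. Oechslin. Making a faster cryptanalytic time-memory trade-off. *CRYPTO*, 2003.

T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

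S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.

D. Perez, E. Cubuk, A. Waterland, E. Kaxiras, and A. Voter. Long-time dynamics through parallel trajectory splicing. *Journal of Chemical Theory and Computation*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

P. van Oorschot and M. Wiener. Parallel collision search with cryptanalytic applications. *Journal of Cryptology*, 1999.

D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 The Ideal Stack Model

If $\varepsilon\tau>1/8$, autoregressive decoding uses $T\le8\tau\kappa$ rounds, which satisfies Eq. 2. We therefore assume $\varepsilon\tau\le1/8$ in Appendices A.1–A.3.

Put $J=(T+KW)/b+K$. We choose $C_0$ so that $2^\Lambda$ exceeds $8v$, $T(W+1)$ and $2v(1+2m/q)+J+K$. This is possible because each is bounded by a fixed polynomial in $NBT\Lambda$. We also use the following consequence of $\binom nr\alpha^r\le(en\alpha/r)^r$. If $Y$ counts the successes in $n$ trials, each of conditional probability at most $\alpha$, then

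$$\Pr(Y\ge6n\alpha+\Lambda)\le2^{-\Lambda}. \tag{4}$$

On $S$, each row of $P$ is within $\varepsilon$ of the reference row. Any two $\tau$-step distributions of $P$ are thus within $1/2+2\varepsilon\tau\le3/4$. Hence $P$ has a unique closed class in $S$ and a unique stationary law $\pi$ there, and its $b$-step distributions are within $(3/4)^{5\Lambda}\le4^{-\Lambda}$ of $\pi$. Given the labels, let $\nu$ be the endpoint law of a second stage started from $\pi$. The endpoint law of every block is within $4^{-\Lambda}$ of $\nu$.

Let $S'$ consist of the anchors in $S$ and the least-labeled context of the closed class. A second stage started from $\pi$ ends outside $S'$ only if its first $b$ distinct contexts contain no anchor. Averaged over the labels, this has probability at most $(1-1/\tau)^b\le e^{-5\Lambda}$. By Markov's inequality and Eq. 4, except with probability $2\cdot2^{-\Lambda}$,

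$$\nu(S')\ge3/4,\qquad |S'|\le N'. \tag{5}$$

Given the labels, we couple each block with an *ideal endpoint* of law $\nu$, which differs from its real endpoint with probability at most $4^{-\Lambda}$. In the *ideal model*, walkers move to ideal endpoints.

**Lemma A.1** (Diaconis & Fulton, 1991) *Fix the stacks, a finite multiset $A$ of starting sites, and a family of cards on which walkers stop. If one sequence of moves stops all walkers and pops the set $\mathcal C$, then every sequence of moves from $A$ pops a subset of $\mathcal C$.*

*Proof.* Suppose another sequence first pops a card outside $\mathcal C$ at site $w$. It has already popped all cards of $\mathcal C$ at $w$. Their number equals the number of active arrivals at $w$ in the complete sequence, counting initial walkers. The other sequence has used only cards in $\mathcal C$, so it has produced no more arrivals than that. No active walker remains at $w$, a contradiction. □

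With final cards as stopping cards, let $\mathrm{Pop}(A)$ be this set in the ideal model, and let $\Psi(A)$ be its subset of final cards. Both are almost surely defined for all $A$. By Lemma A.1, both increase with $A$. We write $+$ for the union of multisets.

### A.2 The Covering Bound

In this subsection we fix labels satisfying Eq. 5 and work in the ideal model. Consider one color of one layer. Let $r(y)$ be the exit card reached by a lone walker started at $y$, and let $\mu(y)=\nu\{z:r(z)=r(y)\}$.

**Lemma A.2** *If $Y\sim\nu$ is independent of the stacks, then $\Pr(\mu(Y)\ge1/(8v))\ge1/8$.*

*Proof.* We use the theorem of Wilson (1996). Popping cycles of top cards, in any order, leaves the same forest, whose trees end in exit cards. The forest paths from given starting points can be generated by successive loop-erased walks, each stopped when it exits or meets an earlier path. In particular, $r(y)$ is the exit card of the tree containing $y$.

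Use independent starting points $Y_1,Y_2,\ldots\sim\nu$, and let $U$ be the set of contexts on earlier paths. For distinct $z_1,\ldots,z_j\notin U$, put

$$a_i=q+(1-q)\,\nu(U\cup\{z_1,\ldots,z_i\}),\qquad 0\le i\le j.$$

A walk from $z_i$ visits $z_i$ an expected $a_i/a_{i-1}$ times before it exits or meets $U\cup\{z_1,\ldots,z_{i-1}\}$. A walk from $z_j$ stops without returning to $\{z_1,\ldots,z_j\}$ with probability $a_0/a_j$. Decomposing at last visits, the next loop-erased branch begins with $z_1,\ldots,z_j$ with probability

$$(1-q)^{j-1}\prod_{i=1}^j\nu(z_i)\cdot\prod_{i=1}^j\frac{a_i}{a_{i-1}}\cdot\frac{a_0}{a_j}=(1-q)^{j-1}\prod_{i=1}^j\nu(z_i).$$

The vertices of successive branches can therefore be generated by independent draws from $\nu$. A previously drawn value ends the current branch. A new value is added to the branch and then ends it with probability $q$.

Let $\sigma$ be the first draw after which the drawn set has mass at least $q$. By Eq. 5, the contexts of mass at least $1/(4N')$ have total mass at least $1/2$. Each draw up to $\sigma$ is a new such context with probability at least $1/4$, and at most $\lceil4qN'\rceil$ of these occur. Hence $\mathbb E\sigma\le16qN'+4$. Each draw up to $\sigma$ ends a branch with probability at most $2q$, so the expected number of branches ended by then is at most $32q^2N'+8q\le v/2$.

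With probability at least $1/2$, the first $v$ branches thus have mass at least $q$. In that case, the walk from $Y_{v+1}$ joins them with probability at least $1/2$. Consequently,

$$\tfrac14\le\Pr\big(r(Y_{v+1})\in\{r(Y_1),\ldots,r(Y_v)\}\big)\le\mathbb E\min\{1,v\mu(Y)\}\le\tfrac18+\Pr\big(\mu(Y)\ge\tfrac1{8v}\big).\quad\square$$

**Lemma A.3** *Let $A$ and $M$ consist of $v$ and $2v$ independent samples from $\nu$ in layer $0$, independent of each other and of $\Psi$. Then $\Pr(\Psi(A)\not\subseteq\Psi(M))\le2^{-\Lambda}$.*

*Proof.* Run the two populations on separate copies of the same stacks, one layer at a time. On entry to a layer they have the form $I+D$ and $I+D'$, with $|D|=k\le v$ and $|D'|=v+k$. Here $I$ comes from the exit cards of the previous layer that both populations popped, and initially $I$ is empty. Which exit cards are popped does not depend on their destinations. Given $k$, all these entry sites are therefore independent, each has a uniform color and a context of law $\nu$, and they are independent of the current layer's stacks.

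Suppose the layer has $2^s$ colors. By Lemma A.1, we may run $I$ first, after which the remaining stacks again have their original law. In their forests, a tree of $\nu$-mass $\mu$ has entry probability $\theta=2^{-s}\mu$. If it contains a point of $D$ and a point of $D'$, both populations pop its exit card, again by Lemma A.1. When $1/(8v)\le\theta<1/(4v)$, this happens with probability at least

$$\big(1-(1-\theta)^k\big)\big(1-(1-\theta)^v\big)\ge\frac{k\theta}{2}\cdot\frac{v\theta}{2}\ge\frac{k\theta}{32}.$$

The expected total entry probability of such trees is

$$\alpha_s=\Pr\big(2^s/(8v)\le\mu(Y)<2^{s+1}/(8v)\big).$$

Each shared exit card reduces $k$ by one, so its next value $k'$ satisfies $\mathbb E[k'\mid k]\le(1-\alpha_s/32)k$. Lemma A.2 and $2^\Lambda>8v$ give $\sum_{s<\Lambda}\alpha_s\ge1/8$. Every $\Lambda$ consecutive layers thus multiply $\mathbb Ek$ by at most $e^{-1/256}$. After $m$ layers,

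$$\mathbb E|\Psi(A)\setminus\Psi(M)|\le ve^{-2\Lambda}\le2^{-\Lambda}.\quad\square$$

### A.3 The Upper Bound

*Proof of Theorem 3.1.*

**Losslessness.** Scouts affect only which rows are already stored, so deleting them does not change the output. The drafter chooses each card using the labels and randomness that it has already read, and each drafted token uses unread randomness. Conditional on its own past, its draft is a $P$-walk from the current context. Speculative sampling then produces the target law, and it rejects a token with probability equal to the total variation between the draft and target rows (Leviathan et al., 2023). On $\mathcal M(N,\tau,\varepsilon)$, this probability is at most $2\varepsilon$.

**Scouting cost.** The number of scheduling steps for one set of laps is at most the total number of cards divided by $W$, plus the length of the longest lap. Each lap length is a sum of $m$ geometric variables of mean $1/q$, and the maximum of $2v$ such geometric variables has mean $O(\Lambda/q)$. For any labels, the expected number of scouting rounds, including the private blocks, is

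$$O\Big(\frac{bvm}{qW}+\frac{bm\Lambda}{q}\Big)=O\Big(\frac TW+\frac{bmK}{q}\Big). \tag{6}$$

**Number of laps.** By Eq. 4, there are fewer than $K$ rejections except with probability $2^{-\Lambda}$. In that case there are at most $K$ runs, $T/W+K$ verification rounds and $T+KW$ drafted tokens. Every card other than the last of its run supplies at least $b$ tokens, so the drafter pops at most $J$ cards. Applying Eq. 4 to their exit coins shows that, except with further probability $2^{-\Lambda}$, it pops at most $(6qJ+\Lambda)/m\le v-K$ final cards.

**Independence.** Condition on labels satisfying Eq. 5. Let $M$ be the ideal endpoints of the scouts' private blocks. Draw $K$ independent samples $Z$ from $\nu$ in advance, and generate the drafter's first $K$ private blocks from the coupling, conditionally on these being their ideal endpoints. Let $E$ list the ideal endpoints of the first $v-K$ final cards popped by the drafter, padded with independent samples if necessary.

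Now condition on everything except the blocks and ideal endpoints of final cards. This fixes $\Psi$, $M$ and $Z$. The next final card popped by the drafter is determined by the contents of its earlier final cards, so its ideal endpoint is a fresh sample from $\nu$. Hence $Z+E$ consists of $v$ independent samples, independent of $(\Psi,M)$. By Lemma A.3, except with probability $2^{-\Lambda}$,

$$\Psi(Z+E)\subseteq\Psi(M). \tag{7}$$

Finally, consider the scouts' blocks together with the drafter's first $\lfloor J\rfloor$ cards and $K$ private blocks. Their expected number is at most $2^\Lambda$. Except with probability $2^{-\Lambda}$, all their real and ideal endpoints agree.

**Drafting cost.** Suppose that none of these exceptional events occurs. Each lap of the drafter, whether completed or abandoned, starts from its own element of $Z+E$. By Lemma A.1 and Eq. 7, every final card that it pops belongs to $\Psi(M)$.

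Let $M'$ be the multiset of ideal endpoints of $\Psi(M)$. The drafter's laps therefore start from a sub-multiset of $M'+Z$, and a second application of Lemma A.1 places all its cards in $\mathrm{Pop}(M+M'+Z)$. The scouts' two laps have already fetched the rows for every card in $\mathrm{Pop}(M+M')$. The difference between these sets consists of the cards used by $K$ further laps in the ideal model, so its unconditional expected size is $Km/q$.

Including the private blocks, this event contributes at most $T/W+K+2b(K+Km/q)$ to the expected number of drafting and verification rounds. The exceptional events have total probability at most $6\cdot2^{-\Lambda}$. Drafting and verification never take more than $T(W+1)$ rounds, so these events contribute $O(1)$.

Together with Eq. 6, this gives $\mathbb ER=O(T/W+bmK/q)$. Eq. 2 follows from

$$bm=O(\tau\Lambda^3),\quad \frac Kq=O\Big(K+\sqrt{\frac{NK}{\tau W}}\Big),\quad K=O(\Lambda\kappa),\quad W\ge\frac B{2L}.\quad\square$$

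### A.4 The Lower Bound

Fix a lossless decoder, and let $\rho$ be the supremum in Eq. 3. Since $\rho\ge T/B$, it suffices to prove Eq. 3 without its $T/B$ term. Put

$$s=\lceil\log_2N\rceil,\qquad \ell=\lfloor\tau/(16s)\rfloor,\qquad n=\lfloor N/\ell\rfloor,\qquad d=\lceil60\ln N\rceil.$$

Taking $C$ large ensures that $\ell\ge2$ and that $N$ exceeds any required absolute constant. Since $N/B\ge\sqrt{N\tau\kappa/B}$, we may assume $T\le B\rho\le N$. We may also assume $\varepsilon\le1/\ell$. Indeed, the class grows with $\varepsilon$, and at $\varepsilon=1/\ell$ the square root is already at least $\tau\kappa\ge16sT$. Write $\delta=\varepsilon\ell$.

**The random target.** The set $S$ consists of $n$ *phrases* $(y,1),\ldots,(y,\ell)$. The prompt is $(1,1)$, and the other tokens of $S$ receive distinct, uniformly random names in $V$. Every phrase has $d$ *shared slots*, and every node has one *private slot*. Each slot $e$ holds an independent uniform value $F(e)\in\{1,\ldots,n\}$.

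In the reference chain, $(y,i)$ is followed by $(y,i+1)$ when $i<\ell$. The token $(y,\ell)$ repeats with probability $1-1/\ell$. Otherwise the chain *departs* to $(F(e),1)$, where $e$ is a uniformly chosen shared slot of $y$.

The target differs in one case. Suppose that $x$ is a node $x'$ ending in a complete phrase, followed by zero or more repetitions of its last token. A departure from $x$ then uses the private slot of $x'$ with probability $\delta$, and a uniform shared slot otherwise. This changes the record by at most $\delta/\ell=\varepsilon$. After a token outside $S$, the target returns the prompt token.

**Lemma A.4** *There is an event $\mathcal G$, determined by the shared slots and of probability at least $1-N^{-4}$, on which the target belongs to $\mathcal M(N,\tau,\varepsilon)$.*

*Proof.* Let $\Pi$ be the phrase-to-phrase transition matrix of the reference chain, and let $u$ be the uniform probability vector. We use the matrix Bernstein inequality (Tropp, 2012). For independent centered $n\times n$ matrices with $\|Z_i\|\le a$ and with $\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\le\sigma^2$, it gives

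$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+at/3}\Big).$$

The matrix $\Pi-\mathbf1u^\top$ is the sum of $\mathbf e_y(\mathbf e_{F(e)}-u)^\top/d$ over phrases $y$ and their shared slots $e$. We may take $a=\sigma^2=1/d$. Thus $\mathcal G=\{\|\Pi-\mathbf1u^\top\|\le1/2\}$ fails with probability at most $2ne^{-3d/28}\le N^{-4}$.

On $\mathcal G$, multiplication by $\Pi$ shrinks the Euclidean norm of a zero-sum row vector by at least half. After $s$ departures, any two phrase distributions are within total variation $\frac12\sqrt{2n}\,2^{-s}\le1/8$.

The position within the phrase is a Markov chain independent of the slot choices. From any start, it equals $\ell$ after $\ell$ steps with probability at least $(1-1/\ell)^\ell\ge1/4$. Two copies can therefore be coupled to agree from time $8\ell$ onward, except with probability $(3/4)^8\le1/8$. The $s$-th departure has mean time at most $2\ell s\le\tau/8$, so each copy makes fewer than $s$ departures by time $\tau$ with probability at most $1/8$. These four errors sum to at most $1/2$. □

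**Revealed slots.** A token of $S$ is *guessed* if a node ending in it is submitted before the token has appeared in the prompt or in the support of an earlier-round record. Let $G$ count the guessed tokens. Unseen names are uniform among the untested names, so each of the first $|V|/4$ submitted nodes makes a new guess with probability at most $2N/|V|$. On $\mathcal G$, more nodes than this are submitted with probability at most $4B\rho/|V|$, and always $G\le N$. Hence

$$\mathbb E[\mathbf1_{\mathcal G}G]\le6NB\rho/|V|\le6/N. \tag{8}$$

A node ending in $(y,\ell)$ *reveals* the shared slots of $y$ and the applicable private slot, if there is one. Let $Q$ be the set of slots revealed during decoding. Revealing the slots of a phrase without guessing any of its tokens requires a submitted node ending in each of its $\ell$ tokens. Revealing the private slot of $x'$ requires submitting the $\ell$ longest prefixes of $x'$, and these sets of prefixes are disjoint for different $x'$. Thus $|Q|\le(d+1)BR/\ell+dG$, and

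$$\mathbb E[\mathbf1_{\mathcal G}|Q|]\le3dB\rho/\ell. \tag{9}$$

Let $Y_0,Y_1,\ldots$ be the phrases of the output, starting with that of the prompt. For the $j$-th departure, sample the slot $e_j$ that produced it from its conditional law, given the departure and the slots revealed at that node. Its *type* is either "private" or its index among the $d$ shared slots. By losslessness, the holding times and types are independent of each other and of the target. Each type is private with probability $\delta$. We extend both sequences independently beyond the output.

**Lemma A.5** *Let $A_j$ be an event determined by the first $j$ holding times and types, on which departure $j$ lies within the output. Let $C_j$ count the slots in $Q\setminus\{e_1,\ldots,e_j\}$ with value $Y_j$. Then*

$$\mathbb E[\mathbf1_{\mathcal G}\mathbf1_{A_j}C_j]\le\frac1n\,\mathbb E[\mathbf1_{\mathcal G}\mathbf1_{A_j}|Q|]+ndN^{-4}.$$

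*Proof.* For a fixed slot $e$, define

$$\Delta_e=\mathbf1_{A_j}\,\mathbf1\{e\notin\{e_1,\ldots,e_j\}\}\,\big(\mathbf1\{F(e)=Y_j\}-1/n\big).$$

The output and its slots have the law of direct generation, in which an unused slot is uniform given the first $j$ departures. Hence $\mathbb E\Delta_e=0$.

The output and its slots are also determined by the names, the revealed slots and auxiliary randomness. Given these, an unrevealed slot is uniform. Hence $\mathbb E[\Delta_e\mathbf1\{e\notin Q\}]=0$, and subtraction gives $\mathbb E[\Delta_e\mathbf1\{e\in Q\}]=0$.

For a private slot, both arguments remain valid conditionally on all shared slots, so we may insert $\mathbf1_{\mathcal G}$. For each of the $nd$ shared slots, inserting it changes the expectation by at most $N^{-4}$. Summing over $e$ proves the claim. □

*Proof of Theorem 3.2.* If $T<12\ell$, then without a guess the first $\min\{T,\ell-1\}$ output tokens appear in distinct rounds. Eq. 8 and Lemma A.4 give $\rho=\Omega(T)$. If $\rho>N/(64dB)$, the claim follows from $N/B\ge\sqrt{N\tau\kappa/B}$. Otherwise, set

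$$g=\Big\lfloor\min\Big\{\frac T{12\ell},\frac1\delta,\frac N{64dB\rho}\Big\}\Big\rfloor\ge1,\qquad k=1+\Big\lfloor\frac{\varepsilon T}{24}\Big\rfloor\ge\frac\kappa{25},$$

where $1/0=\infty$, and terms containing $k-1$ are omitted when $\varepsilon=0$.

We form $k$ *windows* of $g$ consecutive departures. The first begins at departure $1$, and each later one begins at the first private departure after the previous window. The last departure index has mean at most $g+2(k-1)/\delta$. Phrase $j\ge1$ is completed at mean position at most $3\ell j$. The last window is therefore completed at mean position at most $3\ell g+6(k-1)/\varepsilon\le T/2$. With probability at least $1/2$, all windows fit within the output.

A window is *clean* if it fits and each of its departures $j$ satisfies $C_j=0$ and $Y_j\notin\{Y_0,\ldots,Y_{j-1}\}$. Until a phrase repeats in a window, each of its departures uses a previously unused slot. Since the output has at most $T/\ell$ departures, a given window contains a repeat within the output with probability at most $gT/(\ell n)$.

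Next apply Lemma A.5, with $A_j$ the event that departure $j$ lies in that window and in the output. As $\sum_j\mathbf1_{A_j}\le g$, Eq. 9 bounds the probability that $\mathcal G$ holds and some such $C_j$ is positive by $3gdB\rho/(\ell n)+d/N^2$. Using $T\le B\rho$ and $\ell n\ge N/2$, the probability that $\mathcal G$ holds, no token is guessed and the window is clean is at least

$$\frac12-\frac{8gdB\rho}{N}-\frac d{N^2}-\frac6N-\frac1{N^4}\ge\frac14. \tag{10}$$

Suppose that no token is guessed. Let $\lambda(z)$ be the first round in which $z$ appears in the support of a record, with $\lambda=0$ for the prompt token. Within a phrase, $\lambda$ increases strictly. In a clean window, $(Y_j,1)$ can appear only in a record that reveals $e_j$. If $e_j$ is shared, the corresponding node ends in $(Y_{j-1},\ell)$, so $\lambda(Y_j,1)>\lambda(Y_{j-1},\ell)$. If $e_j$ is private, that node contains every earlier token of the output, so $\lambda(Y_j,1)$ exceeds all their values.

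Consequently, $\lambda$ increases strictly along the $\ell g$ distinct tokens of each clean window, and also from one clean window to the next. Each clean window thus accounts for $\ell g$ separate rounds. By Eq. 10,

$$\rho\ \ge\ \mathbb E[\mathbf1_{\mathcal G}R]\ \ge\ \frac{k\ell g}{4}\ \ge\ \frac k8\min\Big\{\frac T{12},\frac1\varepsilon,\frac{\ell N}{64dB\rho}\Big\}.$$

The first two cases give $\rho=\Omega(T)$. The third gives $\rho^2=\Omega(N\ell\kappa/(dB))=\Omega(N\tau\kappa/(B\log^2N))$. □

### A.5 Committed History and Greedy Decoding

*Proof of Proposition 3.1.* Let $s=\lfloor\log_2N\rfloor$, and identify $2^s$ tokens with binary words of length $s$. The target drops the first bit of the last token and appends a fair bit. It is exactly uniform after $s$ steps.

Write $X_0$ for the prompt and $X_1,X_2,\ldots$ for the output. For $i<j$ and $j\ge s$, the first $s-1$ bits of $X_j$ agree with those of $X_i$ with probability $2^{1-s}$, since each is a fresh bit that must equal an earlier one. For $s\le j<T$, there is therefore no such agreement with probability at least $1-4T/N\ge1/2$.

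In that case, $X_j$ differs from the prompt and has probability zero in the records of $X_0\cdots X_i$ for all $i<j-1$. By the restriction on the decoder and prefix closure, $X_0\cdots X_j$ is first submitted in a later round than $X_0\cdots X_{j-1}$. Summing over $j$ gives $\mathbb ER\ge(T-s)/2$. □

*Proof of Proposition 3.2.* Put $w=kB$ and $h=\lceil\sqrt{2N\ln N/w}\rceil$. Run $2h$ stages of $k$ rounds. Each stage queries $w$ new entries of $f$, starting with all unqueried values returned in the previous stage and filling the rest arbitrarily. If the entries run out, the table is known and this phase ends.

Fix $y$, and condition on distinct values $y,f(y),\ldots,f^h(y)$. Each answer falls in $\{f(y),\ldots,f^h(y)\}$ with conditional probability at least $h/N$. Unless the table is exhausted, one does so in the first $h$ stages, except with probability $e^{-wh^2/N}\le N^{-2}$. The procedure then follows this path and queries $f^h(y)$ by stage $2h$. By a union bound over $y$, with probability at least $1-1/N$, only the first $h$ distinct tokens of any orbit can remain unqueried.

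Now draft from $f$, fetch missing entries one per round, and verify $B$ tokens at a time greedily. Fewer than $k$ departures from $f$ give at most $k$ orbits. The total is $O(hk+k+T/B)$ rounds, as claimed. □

### A.6 Scope of the Model

The model returns full distributions, allows rounds that commit nothing, and permits branches attached to the prompt after later tokens have been committed. It does not charge for memory or drafting computation, and the constants in Eq. 1 are large. Theorem 3.2 is a worst-case statement for $L=1$, and it uses a large vocabulary to hide $S$. The closeness assumption is also substantial: Lee et al. (2026) measure mean total variation between 0.38 and 0.47 for records that share only their last token, a range in which RELAY decodes autoregressively. We therefore make no claim about wall-clock gains on current language models.
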